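\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{EXTRA with Lazy Weights on Markovian Networks:\\
Accelerated Linear Convergence under Time Reversibility,
and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study EXTRA, and its variants with a smaller dual gain, for smooth
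strongly convex local costs. The symmetric weight matrix is driven by a finite
Markov chain, so that links may fail in bursts, and the nodes draw their step
sizes independently around a common mean. Suppose that the network process is
time reversible, that an explicit variance condition holds, and that the weights
are scaled down by a factor that depends on the failure and step-size statistics
but not on the spectral gap. We prove that, with a tuned mean step, the method
reaches mean-square accuracy $\epsilon$ in
$O((\kappa^2+\sqrt{\kappa\chi})\log(1/\epsilon))$ iterations, and in
$O((\kappa+\sqrt{\kappa\chi})\log(1/\epsilon))$ iterations for quadratic costs.
Here $\kappa$ and $\chi$ are the condition numbers of the costs and of the mean
network, and the constants depend on the same statistics. For large $\chi$ this
is the optimal order for networks that never fail. The variance condition can
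always be met by lowering the gain. For small weights and a common step it is
sharp on trees with independent, identically failing links. Reversibility cannot
be dropped. We give a failure process on three links, with arbitrarily small
failure probability, such that every fixed weight, gain and step diverges in mean
on some network and some quadratic problem. A reversible process with the same
single-link statistics is harmless.
\end{abstract}

\section{Introduction}
Consider $n$ agents that cooperate to solve
\begin{equation}\label{problem}
\min_{y\in\R^d}\ \sum_{i=1}^n f_i(y),
\end{equation}
where agent $i$ knows only $f_i$ and exchanges messages with its current
neighbors. Two basic families of methods solve \eqref{problem} exactly with
non-vanishing steps. Gradient tracking methods such as DIGing \cite{diging}
converge on time-varying networks, with steps that shrink as the network mixes
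more slowly. EXTRA \cite{extra} transmits one vector per iteration instead of
two and, on a fixed network, admits steps that do not depend on the spectral gap
\cite{liyan,lilin}. However, it may diverge when the network changes
\cite{lessard}.

Jakoveti\'c \cite{dusan} placed both methods in one family with a parameter $b$.
Malaspina, Jakoveti\'c and Kreji\'c \cite{mjk} analyzed that family for
time-varying networks and uncoordinated time-varying steps. Their theorem keeps
$b$ fixed while the steps are made small. This excludes EXTRA, where $b$ is the
reciprocal of the step. Their experiments nevertheless take $b$ equal to the
reciprocal of the largest step, delete links at random, and converge. This leads
to the question studied here: \emph{which property of a changing network allows a
method to work with the large dual gain of EXTRA, however small the spectral gap?}

Earlier work on random networks mostly redraws the graph independently at each
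iteration. In that model, primal-dual recursions of the EXTRA type are analyzed
in \cite{lei} with diminishing steps, and in \cite{yau} with gains restricted in
terms of the spectral gap. Randomized dual updates with a variance-dependent
relaxation are treated in \cite{randprox}, and mean-square stability of consensus
under link failures in \cite{patterson}. For independent link activations,
accelerated methods governed by effective resistances are given in
\cite{even,dadao}. Independence in time makes the network fluctuation a
martingale difference, and this property is lost once outages persist.

Let $\kappa$ and $\chi$ be the condition numbers of the costs and of the network.
The optimal number of communication rounds is of order
$\sqrt{\kappa\chi}\log(1/\epsilon)$ on fixed networks \cite{scaman}, and of order
$\chi\sqrt\kappa\log(1/\epsilon)$ on arbitrarily varying ones \cite{kovalev}; see
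\cite{metelev1} for slowly varying networks. For Markovian networks, the
accelerated consensus bound of \cite{metelev2} contains, besides $\sqrt\chi$, the
variance of the Laplacian divided by the squared spectral gap. That term dominates
on a large network whose links fail with a fixed probability. Losses can also be
handled by buffering and retransmission, or by keeping a multiplier for each link
\cite{bastianello}. We are concerned with the plain recursion, in which a node
stores two vectors and need not identify its neighbors.

Our answer to the question above is time reversibility. The results are as
follows, for symmetric weights driven by a finite Markov chain, smooth strongly
convex local costs, and independent step sizes with a common mean.
\begin{itemize}
\item For a time-reversible network, we prove linear convergence in mean square
under an explicit variance condition (Theorem~\ref{thm:main}). The weights must be
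lazy, that is, scaled down by a factor polynomial in the mixing time of the chain
and a few other statistics. Neither this factor nor the dual gain involves the
spectral gap.
\item With tuned steps, the iteration count has the accelerated dependence
$\sqrt\chi$ on the mean network. It has the optimal static order
$\sqrt{\kappa\chi}$ when $\chi\ge\kappa^3$, and when $\chi\ge\kappa$ for quadratic
costs (Corollary~\ref{cor:rates}).
\item For lazy weights, the reverse variance condition gives mean-square
divergence for all small steps (Theorem~\ref{thm:converse}). With a common step
and independent, identically failing links, the two conditions match on trees and
on uniformly weighted edge-transitive graphs.
\item Without reversibility, no such result holds. In Theorem~\ref{thm:irrev} a
failure occasionally moves to an adjacent link of a triangle. If it moves in both
directions equally often, EXTRA with lazy weights converges on networks of every
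size. Any bias in the direction makes it diverge in mean on a large enough
network, for small steps.
\end{itemize}
To our knowledge, these are the first guarantees for this recursion under
temporally correlated failures in which the gain is free of the spectral gap, and
the role of reversibility has not been identified before.

The mechanism is the following. A Laplacian eigenvalue $\lambda\ll1$ produces an
oscillation with frequency of order $\sqrt\lambda$ and damping of order $\lambda$.
Correlated failures replace the mean Laplacian by an effective one. A skew part of
fixed relative size in that matrix can produce growth of order $\sqrt\lambda$,
which exceeds the damping. We therefore construct the effective Laplacian exactly,
rather than to leading order, and show that reversibility makes it symmetric. The
tools are classical: martingale approximation \cite{gordin}, perturbed Lyapunov
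functions \cite{kushner} and time-ordered cumulants \cite{terwiel}. The symmetry
is a form of Onsager's reciprocity \cite{onsager}.

Section 2 introduces the model and the methods. Section 3 proves the convergence
theorem. Section 4 examines the limits of robustness, and Section 5 concludes.

\section{The Model and the Methods}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X^+$ for the
pseudoinverse of $X$.

\medskip\noindent{\bf Assumption A1.}
Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\mu>0$.

\medskip
Put $\kappa=L/\mu$. We fix symmetric matrices $0\preceq H_i\preceq LI$ and a number
$\varsigma\in[0,L]$ such that every map $y\mapsto\nabla f_i(y)-H_iy$ is
$\varsigma$-Lipschitz. They are used only in the analysis. One may always take
$H_i=0$ and $\varsigma=L$, and for quadratic costs one may take $\varsigma=0$. For
$x=(x_1,\dots,x_n)\in\R^{nd}$ let $F(x)=\sum_if_i(x_i)$, and let $x^*$ consist of
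$n$ copies of the solution of \eqref{problem}. Let $\Pi$ be the orthogonal
projector onto $\cU=\{x:\sum_ix_i=0\}$, and let $J=I-\Pi$.

\medskip\noindent{\bf Assumption A2.}
The weight matrix at iteration $k$ is $W^k=W(\omega_k)$, where
$(\omega_k)_{k\in\mathbb Z}$ is a stationary, irreducible, aperiodic Markov chain
on a finite set, with transition matrix $P$ and stationary law $\pi$. Every
$W(\omega)$ is symmetric and doubly stochastic, and the union of the corresponding
graphs is connected.

\medskip\noindent{\bf Assumption A3.}
The step sizes $\alpha_i^k\ge0$ are independent of each other and of the chain.
They have mean $\alpha>0$ and variance $\sigma^2\alpha^2$.

\medskip\noindent{\bf Assumption A4.}
The processes $(W^k)_{k\in\mathbb Z}$ and $(W^{-k})_{k\in\mathbb Z}$ have the same
law.

\medskip
No individual graph has to be connected, and different links may be dependent.
The ratio between the steps of two nodes is not bounded, and a step may be zero.
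Assumption A4 holds if the chain is reversible, but it concerns only the weights.

Let $\cL(\omega)=(I-W(\omega))\otimes I_d$, $\cL_k=\cL(\omega_k)$ and
$D^k=\operatorname{diag}(\alpha_i^kI_d)$. Given a gain $\gamma\in(0,1/2]$, a
deterministic $x^0$ and $u^0=0$, the method is
\begin{equation}\label{it}
\begin{cases}
x^{k+1}=x^k-\cL_kx^k-D^k\big(u^k+\nabla F(x^k)\big),\\
u^{k+1}=u^k+\dfrac{\gamma}{\alpha}\,\cL_kx^k .
\end{cases}
\end{equation}
For a fixed network and a common step, \eqref{it} is the method of \cite{extra}
with $\widetilde W=W+\gamma(I-W)$. The standard choice is $\gamma=1/2$, and we call
this case EXTRA. On a changing network, \eqref{it} is the one-exchange form also
used in \cite{yau}. The iteration in \cite{mjk} has the same first line but uses a
second exchange to update $u$. The experiments there motivate our question but are
not instances of our theorems.

We now define the parameters of the network. Let $\bL=\E\cL_0$ and $S=\bL^{1/2}$.
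Let $\Lambda$ and $\lambda$ be the largest and the smallest positive eigenvalue of
$\bL$, and put $\chi=\Lambda/\lambda$. For $v\in\cU$ put $\|v\|_*=\|S^+v\|$, so that
$\sqrt\lambda\|v\|_*\le\|v\|\le\sqrt\Lambda\|v\|_*$. Define
$\ell(\omega)=S^+\cL(\omega)S^+$, whose mean is $\Pi$, and
\[
\tv(t)=\max_{\omega,\omega'}\|P^t(\omega,\cdot)-P^t(\omega',\cdot)\|_{\rm TV}.
\]
Fix $K\ge1$ and an integer $T\ge1$ such that
\[
\cL(\omega)\preceq K\bL\quad\text{for all }\omega,\qquad \tv(T)\le\tfrac12 .
\]
If each link has a fixed weight and is down with probability at most $q$, then
$K=1/(1-q)$ is admissible.

For a matrix-valued function $X$ of $\omega$, write $\pi(X)$ for its mean,
$\tilde X=X-\pi(X)$, $(PX)(\omega)=\sum_{\omega'}P(\omega,\omega')X(\omega')$ and
$\|X\|_\infty=\max_\omega\|X(\omega)\|$. Since $\tv$ is submultiplicative,
\begin{equation}\label{mix}
\|P^t\tilde X\|_\infty\le2\tv(t)\|X\|_\infty,\qquad
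\sum_{t\ge0}\tv(t)\le2T,\qquad \sum_{t\ge1}t\tv(t)\le4T^2 .
\end{equation}
The fluctuation of the network is measured by its long-run relative variance
\begin{equation}\label{Gamma}
\Gamma=\sum_{t\in\mathbb Z}\E\big[\tilde\ell(\omega_0)\tilde\ell(\omega_t)\big]
=\lim_{N\to\infty}\frac1N\,\E\Big(\sum_{k<N}\tilde\ell(\omega_k)\Big)^2\succeq0,
\end{equation}
where the last sum starts at $k=0$. Let $\theta_-\le\theta_+$ be the extreme
eigenvalues of $\Gamma$ on $\cU$. By \eqref{mix}, $\theta_+\le8K^2T$.

\begin{rmk}\label{rmk:lazy}
Replacing $W$ by $I-\delta(I-W)$ multiplies $\Lambda$ and $\lambda$ by $\delta$, and
leaves $K$, $T$, $\chi$ and $\theta_\pm$ unchanged. A bound on $\Lambda$ is thus a
choice of lazy weights. The rescaled matrices are doubly stochastic whenever
$K\Lambda\le1$.
\end{rmk}

\section{Convergence Analysis}
Define
\[
e_k=x^k-x^*,\qquad v_k=\alpha\big(u^k+\nabla F(x^*)\big)\in\cU,\qquad
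g_k=\alpha\big(\nabla F(x^k)-\nabla F(x^*)\big),
\]
and put $z_k=v_k+g_k$ and $D^k=\alpha(I+\Xi_k)$. With $\Delta X_k=X_{k+1}-X_k$, the
method reads
\begin{equation}\label{err}
\Delta e_k=-\cL_ke_k-z_k-\Xi_kz_k,\qquad \Delta v_k=\gamma\cL_ke_k .
\end{equation}
Assumption A1 gives
\begin{equation}\label{coco}
\ip{e_k}{g_k}\ge\alpha\mu\|e_k\|^2,\qquad \|g_k\|^2\le\alpha L\ip{e_k}{g_k}.
\end{equation}
We use two measures of the error,
\[
\cE_k=\|e_k\|^2+\gamma^{-1}\|v_k\|_*^2,\qquad
\cD_k=\|Se_k\|^2+\|v_k\|^2+\|g_k\|^2 .
\]

Throughout, $\varepsilon\in(0,1]$ is a margin. The letter $C$ denotes a constant
bounded by a universal polynomial in $K,T,\sigma,1/\gamma,1/\varepsilon$, which may
change from line to line. It does not otherwise depend on the network, the
dimension, the costs or $\alpha$. We write $\E_k$ for the expectation given all
$\omega_j$ and $D^j$ with $j<k$; the vectors $e_k,v_k,g_k$ are measurable with
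respect to these. For a random vector $X$, the notation $X=O(a)$ means
$\E_k\|X\|^2\le Ca^2$. We omit the index $k$ when no confusion can arise. In this
section A1--A4 hold, $\alpha L\le1$, and $\Lambda\le1/C$ for a large enough $C$.

We first construct the effective Laplacian. Let
$H=\alpha\operatorname{diag}(H_1,\dots,H_n)$, so that $0\preceq H\preceq I$. For
$t\ge1$ set
\[
G_t=\sum_{s=0}^{t-2}(I-H)^s,\qquad
B_t=I+G_t(\gamma I-H)=(I-H)^{t-1}+\gamma G_t,
\]
with $G_1=0$. These matrices are symmetric and have norm at most $t$.

\begin{lemma}\label{lem:cell}
The equation
\begin{equation}\label{cell}
y=\ell-\sum_{t\ge1}(P^t\tilde y)\,SB_tS\,\ell
\end{equation}
has a unique matrix-valued solution $y(\omega)$. It satisfies $y=\Pi y\Pi$ and
$\|y-\ell\|_\infty\le C\Lambda$. The matrix $A=S\pi(y)S$ is symmetric, and
$\frac12\bL\preceq A\preceq\frac32\bL$.
\end{lemma}
\begin{proof}
By \eqref{mix}, the sum in \eqref{cell} is a linear map of $y$ with norm at most
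$8KT^2\Lambda\le1/2$. The Neumann series gives existence, uniqueness, the identity
$y=\Pi y\Pi$, and $\|y-\ell\|_\infty\le16K^2T^2\Lambda$. In particular
$\|\pi(y)-\Pi\|\le1/2$. It remains to prove symmetry.

Multiplying the series by $S$ on both sides gives the absolutely convergent
expansion
\[
A=\sum_{j\ge0}(-1)^j\sum_{t_1,\dots,t_j\ge1}\pi\big(Y^{t_1,\dots,t_j}\big),\qquad
Y^{\emptyset}=\cL,\quad
Y^{t_1,\dots,t_j}=\big(P^{t_1}\tilde Y^{t_2,\dots,t_j}\big)B_{t_1}\cL .
\]
Put $k_i=t_1+\dots+t_i$ and consider the random product
\[
\cL_{k_j}B_{t_j}\cL_{k_{j-1}}\cdots\cL_{k_1}B_{t_1}\cL_0 .
\]
For $\mathcal I\subseteq\{1,\dots,j\}$, cut it at the factors $B_{t_i}$ with
$i\in\mathcal I$. Keep these factors in place and replace each piece between the
cuts by its expectation. Call the resulting matrix $Z_{\mathcal I}$. Define
$Z_{\mathcal I}(\omega)$ in the same way, but with the rightmost piece conditioned
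on $\omega_0=\omega$. By induction on $j$ and the Markov property,
\[
Y^{t_1,\dots,t_j}(\omega)=\sum_{\mathcal I}(-1)^{|\mathcal I|}Z_{\mathcal I}(\omega).
\]
Indeed, the uncentered term in the recursion extends the rightmost piece, and the
subtracted mean makes a cut at $B_{t_1}$. Hence
$\pi(Y^{t_1,\dots,t_j})=\sum_{\mathcal I}(-1)^{|\mathcal I|}Z_{\mathcal I}$.

All factors are symmetric, so transposition reverses their order. By A4 and
stationarity, the expectation of a reversed piece equals that of the corresponding
piece for the gaps $(t_j,\dots,t_1)$. Therefore
$\pi(Y^{t_1,\dots,t_j})^\top=\pi(Y^{t_j,\dots,t_1})$, and summing gives $A^\top=A$.
\end{proof}

The next lemma writes $\cL_ke_k$ as $Ae_k$ plus a martingale difference, a
telescoping term, and a remainder that vanishes for quadratic costs. Put $Y=SyS$
and
\[
a=\sum_{t\ge1}P^t\tilde Y,\qquad b=-\sum_{t\ge1}(P^t\tilde Y)G_t,\qquad
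\psi_k=a(\omega_{k-1})e_k+b(\omega_{k-1})z_k\in\cU .
\]
Also put
\[
a_0=\sum_{t\ge1}P^t\tilde\ell,\qquad
M_k=(\tilde\ell+a_0)(\omega_k)-a_0(\omega_{k-1}).
\]
The $M_k$ are symmetric, bounded by $C$, and satisfy $\E_kM_k=0$. Their partial sums
differ from those of $\tilde\ell(\omega_k)$ by a bounded amount, so \eqref{Gamma}
gives $\E M_k^2=\Gamma$.

\begin{lemma}\label{lem:dec}
The corrected variables $\hat e=e-\psi$ and $\hat v=v+\gamma\psi$ satisfy
\begin{equation}\label{hat}
\Delta\hat e=-p-z-\Xi z,\qquad \Delta\hat v=\gamma p,\qquad p=Ae+m+\rho,
\end{equation}
where $m,\rho\in\cU$, $\E_km=0$, and
\begin{align}
S^+\psi&=a_0(\omega_{k-1})Se+O(\sqrt{\Lambda\cD}),\label{psi}\\
S^+p&=(I+M_k)Se+O(\sqrt{\Lambda\cD}),\qquad
S^+\rho=O(\alpha\varsigma\sqrt{\Lambda\cD}).\label{p}
\end{align}
Moreover, $\Delta e=O(\sqrt\cD)$ and $\|\psi\|_*^2\le C\Lambda\cE$.
\end{lemma}
\begin{proof}
The definitions, the relation $G_{t+1}=I+G_t(I-H)$ and \eqref{cell} give
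\begin{equation}\label{ident}
P(\tilde Y+a)=a,\qquad P\big(b(I-H)-a\big)=b,\qquad
Y=\big(I-a+b(\gamma I-H)\big)\cL .
\end{equation}
Write $\Delta g=H\Delta e+r$, where $\|r\|\le\alpha\varsigma\|\Delta e\|$. Then
$\Delta z=\gamma\cL_ke+H\Delta e+r$. Substitute this and \eqref{err} into
$\psi_{k+1}$ and use the last identity in \eqref{ident}. With $Y,a,b$ evaluated at
$\omega_k$, we get
\[
\cL_ke+\psi_{k+1}=(Y+a)e+\big(b(I-H)-a\big)z-(a+bH)\Xi z+br .
\]
Thus $p:=\cL_ke+\Delta\psi$ equals $Ae+m+\rho$, where $\rho=b(\omega_k)r$ and
\begin{align*}
m={}&\big[(\tilde Y+a)(\omega_k)-a(\omega_{k-1})\big]e
+\big[(b(I-H)-a)(\omega_k)-b(\omega_{k-1})\big]z\\
&-(a+bH)(\omega_k)\,\Xi z .
\end{align*}
The first two identities in \eqref{ident} and A3 give $\E_km=0$. The equations
\eqref{hat} now follow from \eqref{err}.

By \eqref{mix} and Lemma~\ref{lem:cell}, we can write $a=Sa_1S$ with
$\|a_1-a_0\|_\infty\le C\Lambda$ and $\|a_0\|_\infty\le C$. Also
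$\|S^+a\|_\infty+\|S^+b\|_\infty\le C\sqrt\Lambda$. Each of $z$, $\Xi z$ and
$\cL_ke=S\ell(\omega_k)Se$ is $O(\sqrt\cD)$, and hence so is $\Delta e$. Inserting
these bounds into the formulas for $\psi$, $m$ and $\rho$, and using
$\alpha\varsigma\le1$, gives \eqref{psi} and \eqref{p}. Finally,
$\|\psi\|_*\le C\sqrt\Lambda(\|e\|+\|z\|)$ and $\|z\|\le\|v\|_*+\|e\|$.
\end{proof}

We can now build a Lyapunov function and compute its drift. The estimate is
two-sided, and Section 4 will use the lower bound.

\begin{lemma}\label{lem:drift}
For every $\beta$ with $|\beta|\le C$ there is a function $V_k$ of
$(e_k,v_k,\omega_{k-1})$ such that $|V_k-\cE_k|\le C\sqrt\Lambda\,\cE_k$ and
\begin{equation}\label{drift}
\begin{aligned}
\E_k\Delta V={}&-(2-\gamma-2\beta\gamma)\|Se\|^2+\gamma\ip{Se}{\Gamma Se}-2\ip eg\\
&+(1+\sigma^2)\|z\|^2-2\beta\ip zv+\mathrm{err},
\end{aligned}
\end{equation}
where $|\mathrm{err}|\le C\sqrt\Lambda\,\big(\cD+(\alpha\varsigma)^2\|v\|_*^2\big)$.
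\end{lemma}
\begin{proof}
Put $Q(\omega)=2a_0(\omega)+\E[M_k^2\mid\omega_{k-1}=\omega]$, so that
$\pi(Q)=\Gamma$. Put $R=\sum_{t\ge0}P^t\tilde Q$, so that $\|R\|_\infty\le C$ and
$PR-R=\Gamma-Q$. Define
\[
V_k=\|\hat e\|^2+\gamma^{-1}\ip{\hat v}{A^+\hat v}+2\beta\ip{\hat e}{\hat v}
+\gamma\ip{Se}{R(\omega_{k-1})Se}.
\]
For $X\in\cU$ we have
$|\ip X{A^+X}-\|X\|_*^2|\le C\Lambda\|X\|_*^2$ and $\|X\|\le\sqrt\Lambda\|X\|_*$.
Together with $\|\psi\|_*^2\le C\Lambda\cE$, these give the first claim.

Write $\simeq$ for equality up to a term bounded like $\mathrm{err}$. By
Lemma~\ref{lem:dec}, the vectors $\psi$ and $p$ are $O(\sqrt{\Lambda\cD})$, while
$S\hat e$ and $\hat v$ are $O(\sqrt\cD)$. It follows that
$\ip{\hat e}{\E_kp}=\ip{S\hat e}{S^+\E_kp}\simeq\|Se\|^2$. Using \eqref{hat} and
$\E_k\|z+\Xi z\|^2=(1+\sigma^2)\|z\|^2$, we obtain
\begin{align}
\E_k\Delta\|\hat e\|^2&\simeq-2\|Se\|^2-2\ip ev-2\ip eg+(1+\sigma^2)\|z\|^2,\label{d1}\\
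\E_k\Delta\ip{\hat e}{\hat v}&\simeq\gamma\|Se\|^2-\ip zv .\label{d2}
\end{align}
Since $A$ is symmetric and $\hat v\in\cU$, we have the exact identity
\[
\gamma^{-1}\E_k\Delta\ip{\hat v}{A^+\hat v}
=2\ip{\hat v}e+2\ip{A^+\hat v}{\E_k\rho}+\gamma\E_k\ip p{A^+p}.
\]
The middle term is at most
$C(\|v\|_*+\sqrt\cD)\,\alpha\varsigma\sqrt{\Lambda\cD}$ in absolute value, so it is
$\simeq0$. By \eqref{psi},
$\ip{\hat v}e\simeq\ip ve+\gamma\ip{Se}{a_0(\omega_{k-1})Se}$. By \eqref{p},
$\E_k\ip p{A^+p}\simeq\|Se\|^2+\E_k\|M_kSe\|^2$. Hence
\begin{equation}\label{d3}
\gamma^{-1}\E_k\Delta\ip{\hat v}{A^+\hat v}
\simeq2\ip ve+\gamma\|Se\|^2+\gamma\ip{Se}{Q(\omega_{k-1})Se}.
\end{equation}
Finally, $S\Delta e=O(\sqrt{\Lambda\cD})$ gives
\begin{equation}\label{d4}
\E_k\Delta\ip{Se}{R(\omega_{k-1})Se}\simeq\ip{Se}{(\Gamma-Q(\omega_{k-1}))Se}.
\end{equation}
Add \eqref{d1}, \eqref{d3}, $2\beta$ times \eqref{d2} and $\gamma$ times
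\eqref{d4}. The terms $\pm2\ip ev$ cancel, and we obtain \eqref{drift}.
\end{proof}

The term $\ip ev$ can be as large as $\cD/\sqrt\lambda$. Its exact cancellation is
the reason for using $A$ in place of $\bL$, and the reason $A$ must be symmetric.

\begin{thm}\label{thm:main}
Let A1--A4 hold, and let $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1]$ satisfy
\begin{equation}\label{cond}
\gamma(\theta_++\sigma^2)\le2(1-\gamma)-\varepsilon .
\end{equation}
Put $\nu=\min\{\alpha\mu,\ \lambda/(\alpha L)\}$. There is $c_0\in(0,1]$, depending
only on $K,T,\sigma,\gamma,\varepsilon$ and with $1/c_0$ polynomially bounded in
$K,T,\sigma,1/\gamma,1/\varepsilon$, such that if
\begin{equation}\label{steps}
\Lambda\le c_0,\qquad \alpha L\le c_0,\qquad
(\alpha\varsigma)^2\le\max\{\lambda,\nu\},
\end{equation}
then the iterates of \eqref{it} satisfy
\[
\E\|x^k-x^*\|^2\le3(1-c_0\nu)^k\cE_0\qquad\text{for all }k\ge0 .
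\]
\end{thm}
\begin{proof}
Let $\cD'=\|Se\|^2+\|v\|^2+\ip eg$. By \eqref{coco}, $\cD\le\cD'$ and
$\nu\|e\|^2\le\cD'$. Note also that $\nu\le\sqrt{\lambda/\kappa}\le\sqrt\lambda\le1$.

Take $2\beta=1+\sigma^2+\varepsilon/(2\gamma)$ in Lemma~\ref{lem:drift}. By
\eqref{cond}, the first two terms of \eqref{drift} add up to at most
$-\frac\varepsilon2\|Se\|^2$. Since $z=v+g$ and $\gamma\le1/2$,
\[
(1+\sigma^2)\|z\|^2-2\beta\ip zv\le-\tfrac\varepsilon2\|v\|^2+C\|g\|^2
\le-\tfrac\varepsilon2\|v\|^2+\ip eg
\]
as soon as $C\alpha L\le1$. The last condition in \eqref{steps} gives
$(\alpha\varsigma)^2\|v\|_*^2\le\|v\|^2+\nu\|v\|_*^2$. Hence
\begin{equation}\label{first}
\E_k\Delta V\le-\tfrac\varepsilon2\cD'+C\sqrt\Lambda\,\big(\cD'+\nu\|v\|_*^2\big).
\end{equation}

To obtain the rate $\nu$ we add a second cross term,
$\Phi=\ip{\hat e}{A^+\hat v}$. For $X\in\cU$ we have
\begin{equation}\label{nuA}
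\nu\|A^+X\|\le2\nu\lambda^{-1/2}\|X\|_*\le2\|X\|_* ,
\end{equation}
and therefore $\nu|\Phi|\le C\cE$. By \eqref{hat},
\begin{align*}
\E_k\Delta\Phi={}&-\ip z{A^+v}+\gamma\ip{\hat e}{\Pi e}+\gamma\ip{\hat e}{A^+\E_k\rho}\\
&-\ip{\hat v}{A^+\E_kp}-\gamma\ip z{A^+\psi}-\gamma\E_k\ip{p+z+\Xi z}{A^+p}.
\end{align*}
We bound $\nu$ times each term. Those on the second line are at most $C\cD$, by
\eqref{nuA}, \eqref{psi} and \eqref{p}. Next, $\nu\|\hat e\|^2\le C\cD'$, so
$\nu|\ip{\hat e}{\Pi e}|\le C\cD'$. Since $\nu/\lambda\le1/(\alpha L)$ and
$\varsigma\le L$,
\[
\nu|\ip{\hat e}{A^+\E_k\rho}|
\le C\,\big(\sqrt\nu\|\hat e\|\big)\sqrt{\nu/\lambda}\;\alpha L\sqrt\cD\le C\cD' .
\]
For the remaining term, the Cauchy--Schwarz inequality, Lemma~\ref{lem:cell} and
\eqref{coco} give
\[
-\nu\ip z{A^+v}\le-\tfrac\nu2\ip v{A^+v}+\tfrac\nu2\ip g{A^+g}
\le-\tfrac\nu4\|v\|_*^2+\tfrac\nu\lambda\|g\|^2
\le-\tfrac\nu4\|v\|_*^2+\ip eg .
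\]
Thus there is a constant $C_1\ge1$, of the same kind as $C$, such that
\begin{equation}\label{second}
\nu|\Phi|\le C_1\cE,\qquad \nu\,\E_k\Delta\Phi\le C_1\cD'-\tfrac\nu4\|v\|_*^2 .
\end{equation}

Let $\delta=\varepsilon/(4C_1)$ and $\mathcal V=V+\delta\nu\Phi$. Choose $c_0$ so
small that $C\sqrt\Lambda\le\delta/8$, both in \eqref{first} and in the first claim
of Lemma~\ref{lem:drift}. Then $\frac12\cE\le\mathcal V\le\frac32\cE$, and
\eqref{first} and \eqref{second} give
\[
\E_k\Delta\mathcal V\le-\tfrac\varepsilon8\cD'-\tfrac\delta8\nu\|v\|_*^2
\le-\tfrac{\gamma\delta}8\,\nu\,\cE\le-\tfrac{\gamma\delta}{12}\,\nu\,\mathcal V .
\]
Taking also $c_0\le\gamma\delta/12$ and iterating proves the theorem.
\end{proof}

For EXTRA, a margin $\varepsilon$ exists exactly when
\[
\theta_++\sigma^2<2 .
\]
Link failures and step-size fluctuations thus draw on a single budget. For any
reversible network, \eqref{cond} holds with $\varepsilon=1$ for the gain
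$\gamma=1/(2+8K^2T+\sigma^2)$. By the Borel--Cantelli lemma, the theorem also gives
R-linear convergence almost surely.

\begin{cor}\label{cor:rates}
Assume A1--A4 and \eqref{cond}, and scale the weights so that
$c_0/2\le\Lambda\le c_0$. Then $\E\|x^k-x^*\|^2\le\epsilon\,\cE_0$ for
$k\ge C\,\mathcal N\log(3/\epsilon)$, where $\epsilon\in(0,1)$ and $\mathcal N$ is as
follows.
\begin{center}
\begin{tabular}{lll}
costs & $\alpha L$ & $\mathcal N$\\ \hline
general & $c_0\min\{1/\kappa,\sqrt{\kappa\lambda}\}$ & $\kappa^2+\sqrt{\kappa\chi}$\\
general & $c_0\sqrt\lambda$ & $\kappa\sqrt\chi$\\
quadratic & $c_0\min\{1,\sqrt{\kappa\lambda}\}$ & $\kappa+\sqrt{\kappa\chi}$\\
quadratic & $c_0$ & $\kappa+\chi$
\end{tabular}
\end{center}
\end{cor}
\begin{proof}
In the first three rows $(\alpha L)^2\le\kappa\lambda$, so $\nu=\alpha\mu$. The last
condition in \eqref{steps} holds because $(\alpha L)^2\le\alpha L/\kappa=\nu$ in the
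first row, $(\alpha L)^2\le\lambda$ in the second, and $\varsigma=0$ in the others.
Since $\lambda\ge c_0/(2\chi)$, we have $1/\nu\le C\mathcal N$ in each row.
\end{proof}

Fixed networks belong to our model, with $K=T=1$. The lower bound of \cite{scaman}
for gossip-based first-order methods therefore shows that the dependence on
$\kappa$ and $\chi$ is optimal in the first row for $\chi\ge\kappa^3$, and in the
third row for $\chi\ge\kappa$. The third row includes average consensus, where
$\kappa=1$. The choice of step in the first three rows uses $\lambda$.

\section{Analytical Study of the Limits of Robustness}
We show first that the constant in \eqref{cond} is the right one, and then that A4
cannot be removed. We will use one consequence of \eqref{err}. Taking $\E_k$ in its
first equation gives, for $\alpha L\le1$,
\begin{equation}\label{vbye}
\|v_k\|\le4\|e_k\|+\E_k\|e_{k+1}\| .
\end{equation}
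Exponential growth of the first or second moment of $\|e_k\|+\|v_k\|$ therefore
forces exponential growth of the same moment of $\|e_k\|$ along a subsequence.

\begin{thm}\label{thm:converse}
Let A1--A4 hold, and let $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1]$ satisfy
\[
\gamma\big(\theta_-+(1-2/n)\sigma^2\big)\ge2(1-\gamma)+\varepsilon .
\]
There is a constant $c_0$, of the same kind as in Theorem~\ref{thm:main}, with the
following property. If $\Lambda\le c_0$, then for all sufficiently small $\alpha$
and every $x^0$ with $\|\Pi x^0\|^2>3\|J(x^0-x^*)\|^2$,
\[
\limsup_{k\to\infty}\big(\E\|x^k-x^*\|^2\big)^{1/k}>1 .
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:drift} with $2\beta=1+(1-2/n)\sigma^2-\varepsilon/(2\gamma)$,
and put $U=V-2\|Je\|^2$. By \eqref{err} and A3,
\[
\E_k\Delta\|Je\|^2=-2\ip{Je}g+\|Jg\|^2+\tfrac{\sigma^2}n\|z\|^2 .
\]
All terms here and in \eqref{drift} that contain $g$ or $\alpha\varsigma$ add up to
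at most $C'\alpha\cE$ in absolute value, where $C'$ does not depend on $\alpha$. The
other terms give, for $c_0$ small enough,
\[
\E_k\Delta U\ge\tfrac\varepsilon4\big(\|Se\|^2+\|v\|^2\big)-C'\alpha\cE .
\]
Write $\cE=X+X'$, where $X'=\|Je\|^2$. We may assume that
$\frac12\cE\le V\le\frac32\cE$, so that
$\frac12X-\frac32X'\le U\le\frac32X-\frac12X'$. Also
$\|Se\|^2+\|v\|^2\ge\gamma\lambda X$. Put $\xi=\varepsilon\gamma\lambda/4$. If
$C'\alpha\le\xi/6$, then
\[
\E_k\Delta U\ge\tfrac56\xi X-\tfrac16\xi X'\ge\tfrac13\xi\,U .
\]
The assumption on $x^0$ gives $U_0>0$. Hence $\E U_k$, and with it $\E\cE_k$, grows
exponentially. We conclude by \eqref{vbye}.
\end{proof}

The numbers $\theta_\pm$ can be bounded from single-link statistics. Let $E$ be the
set of links of the union graph. For $l\in E$, let $w_l^k$ be its weight at time
$k$, let $\bar w_l=\E w_l^k$, and let $R_l$ be the effective resistance between its
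ends in the graph with conductances $\bar w$. Put
\[
s_l=\bar w_l^{-2}\sum_{t\in\mathbb Z}\operatorname{Cov}(w_l^0,w_l^t).
\]

\begin{lemma}\label{lem:res}
Under A2, $\theta_+\le\max_ls_l$. If the links are mutually independent, then
\[
\min_l s_l\bar w_lR_l\le\theta_-\le\theta_+\le\max_l s_l\bar w_lR_l .
\]
A link with a fixed weight that is down with probability $q$ has
$s_l\le4Tq/(1-q)^2$.
\end{lemma}
\begin{proof}
We may take $d=1$. Let $\iota_l$ be the incidence vector of $l$, and let $O$ be the
matrix with columns $o_l=\sqrt{\bar w_l}\,S^+\iota_l$. Then $OO^\top=\Pi$,
$O^\top O\preceq I$ and $\|o_l\|^2=\bar w_lR_l$. Moreover
$\sum_{k<N}\tilde\ell(\omega_k)=OZO^\top$, where $Z$ is diagonal with entries
$\sum_{k<N}(w_l^k/\bar w_l-1)$, and $N^{-1}\E Z_{ll}^2\to s_l$. The first claim
follows from $(OZO^\top)^2\preceq OZ^2O^\top$ and \eqref{Gamma}. For independent
links the mixed moments vanish, so $\Gamma=\sum_ls_l\|o_l\|^2o_lo_l^\top$. This gives
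the second claim. For the third, the failure indicators at lag $t$ have covariance
at most $q\tv(|t|)$, and we apply \eqref{mix}.
\end{proof}

On a tree, $\bar w_lR_l=1$. On an edge-transitive graph with equal mean weights,
$\bar w_lR_l=(n-1)/|E|$, since these numbers are equal and sum to
$\operatorname{tr}\Pi=n-1$. In both cases, independent links with the same failure
law give $\theta_-=\theta_+$. For a common step, Theorems~\ref{thm:main}
and~\ref{thm:converse} then determine the threshold exactly in the limit of small
weights.

\begin{rmk}
Two standard models of bursts satisfy A2 and A4.

(a) Each link follows its own two-state chain, with failure probability $q$ and
second eigenvalue $r\in[0,1)$. The mean outage length is $\tau=1/((1-q)(1-r))$, and
\[
s_l=\frac q{1-q}\cdot\frac{1+r}{1-r}=2q\tau-\frac q{1-q}.
\]
On every tree, the small-weight threshold for EXTRA with a common step is therefore
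\[
q\tau=1+\frac q{2(1-q)} .
\]
Since $\tv(t)\le|E|r^t$, we can take $T=\lceil\log(2|E|)/(1-r)\rceil$. In this model
the constants thus contain a power of $\log|E|$.

(b) At each time, each link independently starts an outage of fixed length $\tau$
with a given probability, and outages may overlap. Let $\omega_k$ record the starts
during the last $\tau$ iterations. This chain need not be reversible, but the weight
process is. We can take $T=\tau$, so the constants do not depend on the graph at all.
\end{rmk}

We now turn to reversibility. Take three hubs, indexed by $j$ modulo $3$. Link $j$
joins hubs $j$ and $j+1$ and has weight $w\in(0,1/4]$. Attach $N$ leaves to each hub
by links of weight $w/N$ that never fail. The chain has the states $\ast$, $(j,1)$
and $(j,2)$. All links work in state $\ast$, and only link $j$ is down in states
$(j,1)$ and $(j,2)$. For $q\in(0,1/16]$ and $\eta\in[-1,1]$, the transition
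probabilities are
\[
\ast\xrightarrow{\,1-q\,}\ast,\qquad
\ast\xrightarrow{\,q/3\,}(j,1),\qquad
(j,1)\xrightarrow{\,(1\pm\eta)/2\,}(j\pm1,2),\qquad
(j,2)\xrightarrow{\,1\,}\ast .
\]
The network is connected at every iteration, and an outage of a link lasts one
iteration. Each triangle link is down with probability
$2q/(3(1+2q))\le1/27$. The law of the whole history of any single link does not
depend on $\eta$.

\begin{thm}\label{thm:irrev}
On this network, use a common step $\alpha$ and the costs
$f_i(y)=\frac\mu2(y-c_i)^2$, $y\in\R$. Let $q\in(0,1/16]$.
\begin{enumerate}
\item[(i)] Let $\eta=0$ and $\gamma=1/2$. There is an absolute constant $\bar c>0$
such that, for $w\le\bar c$ and $\alpha\mu\le\bar c$, the method converges linearly
in mean square for every $N$, all data $c_i$ and every $x^0$.
\item[(ii)] Let $\eta\ne0$. For every $w\in(0,1/4]$ and $\gamma\in(0,1/2]$ there is
$N_0$ with the following property. Whenever $N\ge N_0$ and $\alpha\mu\le1/N$, there
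are data $c_i$ and a point $x^0$ for which
\[
\limsup_{k\to\infty}\big(\E\|x^k-x^*\|\big)^{1/k}>1 .
\]
\end{enumerate}
\end{thm}
Since only the product $\alpha\mu$ matters, (ii) applies to every fixed step when
$\mu$ is small enough.

\begin{proof}
(i) Reversing time and exchanging the labels $1$ and $2$ replaces $\eta$ by $-\eta$.
So A4 holds for $\eta=0$. From any state, the chain is in $\ast$ two steps later with
probability at least $(1-q)^2$. Thus we can take $T=K=2$. Lemma~\ref{lem:res} gives
$\theta_+<1$, and $\Lambda\le6w$. Theorem~\ref{thm:main} applies with
$\varepsilon=1/2$ and $\varsigma=\sigma=0$.

(ii) \emph{Step 1: the first-moment recursion.} Put $h=N^{-1/2}$. Consider states in
which $(e,v)$ takes the value $(y_j,v_j)$ at hub $j$ and the value $(y'_j,hv'_j)$ at
each of its leaves. Assume that each of $y,v,y',v'\in\R^3$ has zero sum. These states
form an invariant subspace. Let $\mathcal T(\omega)$ be the weighted Laplacian of the
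working triangle links, and put $s=\mathcal T(\omega_k)y+w(y-y')$. Then \eqref{err}
becomes
\begin{equation}\label{reduced}
\begin{aligned}
\Delta y&=-s-v-\alpha\mu y, &\Delta v&=\gamma s,\\
\Delta y'&=-hv'-h^2w(y'-y)-\alpha\mu y',\qquad &\Delta v'&=h\gamma w(y'-y).
\end{aligned}
\end{equation}
Every such state is a possible initial state. Indeed, if $\sum_ic_i=0$, then
$e_0=x^0$ and $v_0=-\alpha\mu(c_1,\dots,c_n)$.

The moments $\mathbf m_k(\omega)=\E[(y,v,y',v')_k\,1\{\omega_k=\omega\}]$ satisfy a
linear recursion $\mathbf m_{k+1}=\cM\mathbf m_k$ in a space whose dimension does not
depend on $N$. Uniformly in $\alpha\mu\le h^2$, the matrix $\cM$ equals
$\cM_0+h\cM_1$ up to a term of order $h^2$. The matrix $\cM_0$ is block triangular.
Its leaf block only transports moments along the chain, and the leaves act on the hub
block as an input.

\emph{Step 2: the stationary response of the hubs.} Let $h=\alpha\mu=0$ and hold $y'$
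constant. We claim that the hub moments have a unique stationary value. We also claim
that the resulting linear map $y'\mapsto\E y$, denoted by $Z$, has a nonreal
eigenvalue.

On zero-sum vectors the intact triangle has Laplacian $3wI$. So the pair
$X=(y-y'/4,\ v)$ evolves by
\[
X\mapsto\mathsf FX+\mathsf u\,\mathsf n,\qquad
\mathsf F=\begin{pmatrix}1-4w&-1\\4\gamma w&1\end{pmatrix},\qquad
\mathsf u=\begin{pmatrix}1\\-\gamma\end{pmatrix}.
\]
Here $\mathsf n=w\iota_j\iota_j^\top y$ if link $j$ is down and $\mathsf n=0$
otherwise. The vector $\iota_j\in\R^3$ equals $1$ at hub $j$, $-1$ at hub $j+1$, and
$0$ at the third hub.

Let $\varphi\in\mathbb C^3$ have entries $\exp(2\pi\mathrm ij/3)$. Let $j$ and $j'$ be
the first and second link to fail in one excursion from $\ast$. Both are uniformly
distributed, and $\iota_{j'}^\top\iota_j=-1$. We have
$\sum_j\iota_j\iota_j^\top\varphi=3\varphi$ and
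$\sum_j\iota_{j\pm1}\iota_j^\top\varphi=3\exp(\mp2\pi\mathrm i/3)\varphi$. Hence
\[
\E\,\iota_j\iota_j^\top\varphi=\E\,\iota_{j'}\iota_{j'}^\top\varphi=\varphi,\qquad
\E\,\iota_{j'}\iota_{j'}^\top\iota_j\iota_j^\top\varphi=\varrho\varphi,\qquad
\varrho=\tfrac12\big(1+\mathrm i\sqrt3\,\eta\big).
\]
The same formulas hold for $\bar\varphi$, with $\bar\varrho$ in place of $\varrho$.

In a stationary solution, let $X_\ast$ be the moment of $X$ in state $\ast$ divided
by $\pi(\ast)$. The corresponding mean in each state $(j,1)$ is $\mathsf FX_\ast$, and
it determines the means in the states $(j',2)$. After these are eliminated, the
equation for $X_\ast$ contains only the averaged matrices above. It therefore splits
along $\varphi$ and $\bar\varphi$, and the two parts are conjugate. Take
$y'=4\varphi$ and write $\mathsf FX_\ast=\xi\otimes\varphi$ with $\xi\in\mathbb C^2$.
The mean values of $\mathsf n$ at the two failures are $n_0\varphi$ and $n_1\varphi$,
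where
\begin{equation}\label{n01}
n_0=w(1+\xi_1),\qquad n_1=w\big(1+(\mathsf F\xi)_1+w\varrho(1+\xi_1)\big).
\end{equation}
The balance equation in state $\ast$, multiplied by the invertible matrix
$\mathsf F$, is
\[
\xi=(1-q)\mathsf F\xi
+q\mathsf F\big(\mathsf F^2\xi+n_0\mathsf F\mathsf u+n_1\mathsf u\big).
\]
Let $\mathsf e=(1,0)^\top$. The matrix $I-\mathsf F$ is invertible,
$(I-\mathsf F)\mathsf e=4w\mathsf u$, and
$I-(1-q)\mathsf F-q\mathsf F^3=(I-\mathsf F)(I+q\mathsf F+q\mathsf F^2)$. So the
balance equation is equivalent to
\begin{equation}\label{fix}
\xi=q\Big(-\mathsf F\xi-\mathsf F^2\xi+\frac{n_0}{4w}\mathsf F^2\mathsf e
+\frac{n_1}{4w}\mathsf F\mathsf e\Big).
\end{equation}

In the maximum norm $|\cdot|$ we have $|\mathsf F|\le2$ and
$|\mathsf F\mathsf e|\le1$, and $w|\varrho|\le1/4$. By \eqref{n01}, the right-hand
side of \eqref{fix} is affine in $\xi$. Its linear part has norm at most
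$8q\le1/2$, and its constant part has norm at most $q$. So the solution is unique and
$|\xi|\le2q$. For $y'=0$ the constant part is absent and the only solution is zero.
Thus $1$ is not an eigenvalue of the hub block.

All coefficients in \eqref{n01} and \eqref{fix} are real except $\varrho$. Taking
imaginary parts gives
\[
|\im\xi|\le8q|\im\xi|+\tfrac q4\,w|\im\varrho|(1+2q),
\qquad\text{so}\qquad |\im\xi|\le qw|\im\varrho| .
\]
Then \eqref{n01} yields
\[
w^{-1}|\im(n_0+n_1)|\ge w|\im\varrho|(1-2q)-4|\im\xi|\ge(1-6q)\,w|\im\varrho|>0 .
\]
Summing the stationary equations for $v$ over all states gives $\E s=0$, that is,
$4w(\E y-\varphi)=\E\mathsf n$. Each of the two failure phases has probability
$q/(1+2q)$. Hence
\[
Z\varphi=\zeta\varphi,\qquad
\zeta=\frac14\Big(1+\frac q{1+2q}\cdot\frac{n_0+n_1}{4w}\Big)\notin\R .
\]

\emph{Step 3: an unstable eigenvalue.} By Step 2 and the irreducibility of the chain,
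$1$ is a semisimple eigenvalue of $\cM_0$ with multiplicity four. Its right
eigenvectors have leaf moments $\pi(\omega)(y',v')$ and the corresponding stationary
hub moments. Its left eigenvectors are the linear functionals of the leaf moments
summed over $\omega$. By \eqref{reduced}, the compression of $\cM_1$ to this
eigenspace is
\[
(y',v')\mapsto\big(-v',\ \gamma w(I-Z)y'\big).
\]
It has the eigenvalues $\pm\sqrt{-\gamma w(1-\zeta)}$. Since $\zeta\notin\R$, one of
them, say $\vartheta$, has positive real part.

We use the first-order perturbation theorem for a semisimple eigenvalue
\cite[Chapter II, \S5.4]{kato}: for each eigenvalue $\vartheta$ of the compression,
the matrix $\cM_0+h\cM_1+o(h)$ has an eigenvalue $1+h\vartheta+o(h)$. So for large
$N$, and all $\alpha\mu\le1/N$, the matrix $\cM$ has an eigenvalue of modulus greater
than one, which tends to $1$ as $N\to\infty$.

Take a unit left eigenvector for this eigenvalue. Its limit points as $N\to\infty$
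are nonzero functionals of the summed leaf moments. For large $N$ it therefore does
not annihilate all initial moments $\mathbf m_0(\omega)=\pi(\omega)(0,0,y',v')$ with
$y',v'$ real. For such an initial state $\|\mathbf m_k\|$ grows exponentially, and so
does $\E(\|e_k\|+\|v_k\|)$. We conclude by \eqref{vbye}.
\end{proof}

\section{Conclusions}
On time-reversible Markovian networks with symmetric lazy weights, the large dual
gain of EXTRA is safe under a variance condition in which link failures and
independent step-size fluctuations add up. With tuned steps, and for $\chi$ large
compared with $\kappa$, the method has the optimal complexity of a fixed network up
to a factor depending on the failure and step-size statistics. Without
reversibility, rare outages that last a single iteration can cause divergence, and
the statistics of individual links do not reveal the difference.

Several questions remain. We have not optimized the factor $c_0$, and we do not know
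whether lazy weights are needed when reversible failures are rare. We also do not
know whether the last condition in \eqref{steps} is necessary for nonquadratic costs.
Our divergence results concern moments, and the almost sure thresholds may differ.
Finally, step sizes that depend on the iterates, such as the spectral steps used in
\cite{mjk}, are outside Assumption A3.

\begin{thebibliography}{99}\small
\bibitem{bastianello} N. Bastianello, R. Carli, L. Schenato, M. Todescato,
Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability
and linear convergence, \emph{IEEE Trans. Automat. Control} 66 (2021).
\bibitem{randprox} L. Condat, P. Richt\'arik, RandProx: primal-dual optimization
algorithms with randomized proximal updates, arXiv:2207.12891.
\bibitem{even} M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard,
H. Hendrikx, L. Massouli\'e, A. Taylor, A continuized view on Nesterov acceleration
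for stochastic gradient descent and randomized gossip, \emph{NeurIPS}, 2021.
\bibitem{gordin} M. I. Gordin, The central limit theorem for stationary processes,
\emph{Soviet Math. Dokl.} 10 (1969).
\bibitem{dusan} D. Jakoveti\'c, A unification and generalization of exact distributed
first-order methods, \emph{IEEE Trans. Signal Inform. Process. Netw.} 5 (2019).
\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed.,
Springer, 1976.
\bibitem{kovalev} D. Kovalev, E. Gasanov, P. Richt\'arik, A. Gasnikov, Lower bounds
and optimal algorithms for smooth and strongly convex decentralized optimization over
time-varying networks, arXiv:2106.04469.
\bibitem{kushner} H. J. Kushner, \emph{Approximation and Weak Convergence Methods for
Random Processes}, MIT Press, 1984.
\bibitem{lei} J. Lei, H.-F. Chen, H.-T. Fang, Asymptotic properties of primal-dual
algorithm for distributed stochastic optimization over random networks with imperfect
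communications, \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{lilin} H. Li, Z. Lin, Revisiting EXTRA for smooth distributed optimization,
\emph{SIAM J. Optim.} 30 (2020).
\bibitem{liyan} Y. Li, M. Yan, On the linear convergence of two decentralized
algorithms, arXiv:1906.07225.
\bibitem{mjk} G. Malaspina, D. Jakoveti\'c, N. Kreji\'c, Linear convergence rate
analysis of a class of exact first-order distributed methods for weight-balanced
time-varying networks and uncoordinated step sizes, arXiv:2007.08837.
\bibitem{metelev2} D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov,
A. Proskurnikov, Decentralized optimization over slowly time-varying graphs:
algorithms and lower bounds, \emph{Comput. Manag. Sci.} 21 (2024).
\bibitem{metelev1} D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov, Is consensus
acceleration possible in decentralized optimization over slowly time-varying
networks?, arXiv:2301.11817.
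\bibitem{dadao} A. Nabli, E. Oyallon, DADAO: decoupled accelerated decentralized
asynchronous optimization, \emph{ICML}, 2023.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, W. Shi, Achieving geometric convergence for
distributed optimization over time-varying graphs, \emph{SIAM J. Optim.} 27 (2017).
\bibitem{onsager} L. Onsager, Reciprocal relations in irreversible processes. I,
\emph{Phys. Rev.} 37 (1931).
\bibitem{patterson} S. Patterson, B. Bamieh, A. El Abbadi, Convergence rates of
distributed average consensus with stochastic link failures, \emph{IEEE Trans.
Automat. Control} 55 (2010).
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e, Optimal
algorithms for smooth and strongly convex distributed optimization in networks,
\emph{ICML}, 2017.
\bibitem{extra} W. Shi, Q. Ling, G. Wu, W. Yin, EXTRA: an exact first-order algorithm
for decentralized consensus optimization, \emph{SIAM J. Optim.} 25 (2015).
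\bibitem{lessard} A. Sundararajan, B. Van Scoy, L. Lessard, Analysis and design of
first-order distributed optimization algorithms over time-varying graphs,
arXiv:1907.05448.
\bibitem{terwiel} R. H. Terwiel, Projection operator method applied to stochastic
linear differential equations, \emph{Physica} 74 (1974).
\bibitem{yau} C.-Y. Yau, H. Liu, H.-T. Wai, A stochastic approximation approach for
efficient decentralized optimization on random networks, arXiv:2410.18774.
\end{thebibliography}

\end{document}
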